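\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\sB}{\mathbb{B}}

\title{\LARGE \bf How Nonlinear Must a Noisy Feedback Code Be?\\
A Logarithmic Law for Gaussian Channels with a Quiet Band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much can be gained by going beyond linear coding on colored Gaussian channels with noisy feedback. The feedback noise is white, and the forward noise spectrum is a fixed bounded function, vanishing on a band, plus a floor $\eta\to0$. The sensitivity of an encoder is the mean-square derivative of its output with respect to the feedback noise. We show that the feedback gain vanishes if the sensitivity, or the Lipschitz constant, is $o(\log(1/\eta))$. If the feedback noise is small enough, order $\log(1/\eta)$ suffices to come arbitrarily close to the ideal feedback capacity. It follows that the worst-case gap between capacity and the linear rate studied by Li and Elia is exactly half a bit. We also find the exact worst-case overestimate of the linear rate by each of their two convex bounds, for finite blocks with proportional noise covariances. In particular, their lower bound does not hold in general.
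\end{abstract}

\section{Introduction}
With ideal feedback, the additive Gaussian noise channel is well understood. The linear Cover-Pombra scheme is optimal, feedback adds at most half a bit to the capacity \cite{CP}, and the stationary capacity has a variational formula \cite{Kim}, whose optimizers were recently described further in \cite{FS,SXH}. Work on noisy feedback has taken two directions. For white forward noise, where the capacity is known, it concerns reliability and signal-to-noise ratio \cite{KLW,CL11,BS,Nam}. For colored noise the capacity is open \cite{LLPS}. Following \cite{CL10}, Li and Elia \cite{LE} studied the best rate of the Cover-Pombra scheme and proposed two convex programs as upper and lower bounds on it. They then proved that the upper bound holds for all codes \cite{LE2}. We know of no published result on how large the gap between this linear rate and the capacity can be, or on how nonlinear an encoder has to be to close it.

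We study both questions for white feedback noise of variance $\sigma$ and forward spectrum $\sS_0+\eta$, where $\sS_0$ is bounded and vanishes on a set of positive measure. We grade encoders by their sensitivity $D$ to the feedback noise. As $\eta\to0$, the feedback gain vanishes if $D=o(\log(1/\eta))$, for every fixed $\sigma>0$. For small $\sigma$, almost the whole ideal gain is achieved with $D=O(\log(1/\eta))$. For a two-level example the gain has exact order $\min\{1,D/\log(1/\eta)\}$ when $D\ge1$. Thus linear encoders, and polynomial encoders of any fixed degree, can miss the entire half bit.

Several ideas come from earlier work. That quantizers can beat linear rules in a Gaussian problem goes back to Witsenhausen \cite{Wit} and to Mitter and Sahai \cite{MS}, and our code uses standard subtractive dither \cite{ZF}. The converse integrates an estimation error over noise levels \cite{GSV}, in the spirit of the MMSE dimension \cite{WV}. Its new step is a lower bound on that error in terms of sensitivity, uniform in the block length. The loss we find differs from the known failure of linear message-point codes \cite{KLW,CL11}, since here the dependence on the message is arbitrary.

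Section II collects the tools and Section III gives the model. The converse is proved in Section IV and the codes are constructed in Section V. Section VI contains the extremal examples, including those for the bounds of \cite{LE}, and Section VII concludes.

Notations: Logarithms are natural, so half a bit is $\frac12\log2$. We write $X^i=[X_1,\dots,X_i]^T$ and drop the superscript for a whole block. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Integrals without limits, and the measure $|A|$, refer to $d\theta/2\pi$ on $[-\pi,\pi]$. $\bT_n(a)$ is the Toeplitz matrix with symbol $a$, which is lower triangular when $a$ is a polynomial in $e^{j\theta}$.

\section{Technical Preliminaries}
We need the following known facts.

\begin{lemma}[Stein \cite{Stein}]\label{stein}
Let $U\sim N(0,\bK)$ with $\bK>0$. If $\phi$ is locally Lipschitz, $\E\|\phi(U)\|^2<\infty$ and $\E\|\nabla\phi(U)\|<\infty$, then $\E[\phi(U)U^T]=\E[\nabla\phi(U)]\bK$.
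\end{lemma}

\begin{lemma}[\cite{PP}]\label{mmse}
Let $g$ be a random vector with finite second moment. Let $Y^{(s)}$ be $g$ plus independent $N(0,\Sigma+s\bI)$ noise, with $\Sigma>0$. Put $\bQ=(\Sigma+s\bI)^{-1}$, $\hat g=\E[g|Y^{(s)}]$ and $\Phi=\operatorname{Cov}(g|Y^{(s)})$. Then $\hat g$ is a smooth function of $Y^{(s)}$ with Jacobian $\Phi\bQ$, and
\begin{equation*}
\frac{d}{ds}I(g;Y^{(s)})=-\tfrac12\E\tr(\bQ\Phi\bQ),\quad
\frac{d}{ds}\E\Phi=\E[\Phi\bQ^2\Phi].
\end{equation*}
\end{lemma}

In \cite[(14), (35), (44)]{PP} these are stated for $\Gamma=\bQ-\bQ\Phi\bQ$, the negative Hessian of the output log-density. The last identity follows by expanding $\frac{d}{ds}\E\Gamma=-\E\Gamma^2$. Note that $\Phi$ is also the conditional covariance of the noise, so it has finite moments of all orders.

\begin{lemma}[\cite{GS,BoS}]\label{toep}
Let $a,b$ be bounded symbols.

(1) We have $\|\bT_n(a)\|\le\|a\|_\infty$, $\|\bT_n(a)\|_F^2\le n\int|a|^2$ and $\|\bT_n(a)\bT_n(b)-\bT_n(ab)\|_F=o(\sqrt n)$. For real $a$ and continuous $\psi$, $\|\psi(\bT_n(a))-\bT_n(\psi\circ a)\|_F=o(\sqrt n)$.

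(2) If $a\ge0$ vanishes on a set of positive measure, the span of $\{e^{jk\theta}:k\ge1\}$ is dense in $L^2(a\,d\theta)$.
\end{lemma}

\begin{lemma}[\cite{CP,Kim}]\label{ideal}
Let the noise spectrum $\sS_w$ be bounded and bounded away from zero. The capacity with ideal feedback at power $P$ is
\begin{equation*}
C^{fb}=\sup\frac12\int\log\frac{\sS_s+|1+\sB|^2\sS_w}{\sS_w},
\end{equation*}
over spectra $\sS_s$ and strictly causal polynomials $\sB$ with $\int(\sS_s+|\sB|^2\sS_w)\le P$. Moreover $C^{fb}\le C^{open}+\frac12\log2$, where $C^{open}$ is the capacity without feedback.
\end{lemma}

\section{Modeling and Achievable Rate}
\subsection{Modeling}
The channel is $Y=X+W$, and the encoder receives $Y_i+V_i$ with unit delay. The message $M$ and the noises $W\sim N(0,\bK_w)$ and $V\sim N(0,\bK_v)$ are independent, with $\bK_w,\bK_v>0$. Since the encoder can subtract its own inputs, every encoder has the form
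\begin{equation*}
X_i=f_i(M,Z^{i-1}),\qquad Z=W+V .
\end{equation*}
We require $\E\|X\|^2\le nP$ with $P>0$. Except in Section VI-B, $\bK_v=\sigma\bI$.

\begin{definition}
Suppose each map $f(m,\cdot):\mathbb{R}^n\to\mathbb{R}^n$ is locally Lipschitz. Let $\bJ=\nabla_zf(M,Z)=\partial X/\partial V$ be its strictly lower triangular Jacobian. The \emph{sensitivity} of the encoder is $\frac1n\E\|\bJ\|_F^2$. The encoder is \emph{$L$-Lipschitz} if each $f(m,\cdot)$ is $L$-Lipschitz in the Euclidean norm. It has \emph{degree $d$} if each $f_i(m,\cdot)$ is a polynomial of degree at most $d$.
\end{definition}

As in \cite{LE}, the encoder is regarded as a function of $W+V$, not of $Y+V$. The scheme of \cite{LE} is $X=S+\bB Z$, with $\bB$ strictly lower triangular and $S\sim N(0,\bK_s)$ in the role of $M$. Its sensitivity times $\sigma$ is $\frac1n\tr(\bB\bK_v\bB^T)$, the power that the upper bound of \cite{LE} charges to the feedback noise.

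\begin{remark}\label{poly}
An encoder of degree $d$ has sensitivity at most $dP/\sigma$. Indeed, the Hermite expansion of $f_i(m,Z)$ gives $\E[\nabla f_i^T(\bK_w+\sigma\bI)\nabla f_i]\le d\,\E f_i^2$.
\end{remark}

\begin{definition}
A \emph{quiet-band channel} has stationary forward noise with spectrum $\sS_w=\sS_0+\eta$, $\eta>0$. Here $\sS_0\ge0$ is even and bounded, and $A=\{\sS_0=0\}$ has positive measure. The channel is \emph{two-level} if $\sS_0=1$ outside $A$.
\end{definition}

We write $C^{noisy}$ for the operational capacity over all encoders. $C^{sen}(D)$ and $C^{lip}(L)$ are the capacities over encoders of sensitivity at most $D$ and over $L$-Lipschitz encoders.

\subsection{n-block Achievable Rate}
The largest $n$-block rate of the linear scheme is
\begin{equation}\label{lin}
R_n^{lin}=\max_{\bB,\bK_s}\frac1{2n}\log\frac{\det(\bK_s+\bK_e)}{\det\bK_e},
\end{equation}
where $\bK_e=(\bI+\bB)\bK_w(\bI+\bB)^T+\bB\bK_v\bB^T$, subject to
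\begin{equation}\label{power}
\tr\bK_x\le nP,\qquad \bK_x=\bK_s+\bB(\bK_w+\bK_v)\bB^T.
\end{equation}
Put $R^{lin}=\limsup_nR_n^{lin}$.

For a general encoder of finite sensitivity, define
\begin{equation*}
\bB=\E\bJ,\qquad \Lambda=h(Y|M)-h(W).
\end{equation*}
By causality $h(Y|M,V)=h(W)$, so $\Lambda=I(V;Y|M)\ge0$. We call $\Lambda$ the \emph{leakage}. Lemma \ref{stein} gives
\begin{equation}\label{corr}
\E XW^T=\bB\bK_w,\quad \E XV^T=\sigma\bB,\quad \|\bB\|_F^2\le nP/\sigma,
\end{equation}
where the third relation follows from the second by Bessel's inequality.

Let $\bK_*=(\lambda_n\bI-\bK_w)_+$, with $\tr\bK_*=nP$, be the water-filling covariance. It achieves the $n$-block capacity $C_n^{open}$ without feedback.

\begin{lemma}\label{gain}
Every encoder of finite sensitivity satisfies
\begin{equation*}
I(M;Y)\le nC_n^{open}-\tr(\bK_*\bB)/\lambda_n-\Lambda .
\end{equation*}
\end{lemma}
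\begin{proof}
Let $\bar\bK=\bK_w+\bK_*$. Then $\bar\bK\ge\lambda_n\bI$ and $\bK_w\bar\bK^{-1}=\bI-\bK_*/\lambda_n$. By (\ref{corr}) and $\tr\bB=0$,
\begin{equation*}
\begin{split}
\E Y^T\bar\bK^{-1}Y&\le nP/\lambda_n+\tr\big(\bK_w\bar\bK^{-1}(\bI+2\bB)\big)\\
&=n-2\tr(\bK_*\bB)/\lambda_n .
\end{split}
\end{equation*}
Now use $h(Y)\le\frac12\log\det(2\pi\bar\bK)+\frac12\E Y^T\bar\bK^{-1}Y$ and $I(M;Y)=h(Y)-h(W)-\Lambda$.
\end{proof}

\section{An Upper Bound on $C^{sen}(D)$ and $C^{lip}(L)$}
By Lemma \ref{gain}, a gain requires a nonzero mean response $\bB$. We first show, for any $\bK_w$, that a mean response in the quiet directions forces a large leakage unless the encoder is very sensitive. We then show that causality prevents the encoder from avoiding a quiet band.

\begin{theorem}\label{leak}
Let $\bK_v=\sigma\bI$, $\ell\ge4$ and $\zeta=\sigma e^{-\ell}$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\bK_w$ with eigenvalue at most $\zeta$. Consider an encoder of sensitivity at most $D$ for which $\gamma=\frac1n\|\Pi\bB\|_*\ge3e^{-\ell/4}$. Then
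\begin{equation}\label{leakD}
\frac\Lambda n\ge\frac{\gamma^2\ell}{32D}-\frac12e^{-\ell/2}.
\end{equation}
If the encoder is $L$-Lipschitz, then also
\begin{equation}\label{leakL}
\frac\Lambda n\ge\frac{\gamma\ell}{8L}-\frac12e^{-\ell/2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $G\sim N(0,\bI)$ be independent of everything else, and put $Y^{(s)}=Y+\sqrt sG$ and $t=\sigma e^{-\ell/2}$. Then $Y^{(s)}$ is $g=X+\E[W|Z]$ plus Gaussian noise that is independent of $(M,Z)$ and has covariance $\Sigma+s\bI$, where
\begin{equation*}
\Sigma=\sigma\bK_w(\bK_w+\sigma\bI)^{-1}\le\bK_w .
\end{equation*}
We apply Lemma \ref{mmse} conditionally on $M$ and keep its notation. Define $\mathcal I(s)=I(Z;Y^{(s)}|M)$ and
\begin{equation*}
\rho(s)=\E\tr(\bQ\Phi\bQ),\qquad m(s)=\E\tr(\Pi\Phi).
\end{equation*}
Since $\Pi\le(s+\zeta)^2\bQ^2$, we have
\begin{equation}\label{three}
\mathcal I'=-\rho/2,\quad m'=\E\|\Pi\Phi\bQ\|_F^2,\quad m\le(s+\zeta)^2\rho .
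\end{equation}

\emph{Step 1: the leakage controls $\rho$.} Put $W'=W+\sqrt tG$ and $W''=(\sigma W'+tZ)/(\sigma+t)$. Then $W''$ is $W$ plus white noise of variance $\tau=\sigma t/(\sigma+t)$, and
\begin{equation*}
\begin{split}
h(Y^{(t)}|M)&\stackrel{(a)}{\ge}\sum_ih(W_i'|W'^{\,i-1},Z^{i-1})\\
&\stackrel{(b)}{=}\sum_ih(W_i'|W''^{\,i-1})\stackrel{(c)}{\ge}h(W'').
\end{split}
\end{equation*}
In (a), the $i$th term of the chain rule is further conditioned on $Z^{i-1}$, which together with $M$ determines $X^i$. Step (b) holds because $(Z-W')^{i-1}$ is independent of $(W_i',W''^{\,i-1})$, and (c) holds because $t\ge\tau$. Next,
\begin{equation*}
\Sigma+t\bI=(\sigma+t)(\bK_w+\tau\bI)(\bK_w+\sigma\bI)^{-1},
\end{equation*}
and therefore
\begin{equation*}
\mathcal I(t)\ge\frac12\log\frac{\det(\bK_w+\sigma\bI)}{(\sigma+t)^n}\ge I(Z;W)-\frac{nt}{2\sigma}.
\end{equation*}
As $h(Y|M,Z)=h(W|Z)$, we have $\Lambda=\mathcal I(0)-I(Z;W)$. Hence
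\begin{equation}\label{base}
\Lambda\ge\frac12\int_0^t\rho(s)\,ds-\frac n2e^{-\ell/2}.
\end{equation}

\emph{Step 2: the estimate $\hat g$ must follow $V$.} Choose an orthogonal matrix $\Psi$ with $\tr(\Psi\Pi\bB)=n\gamma$. For $0\le s\le t$,
\begin{equation*}
\begin{split}
\sigma n\gamma&\stackrel{(d)}{=}\E[V^T\Psi\Pi\hat g]+\E[V^T\Psi\Pi(Y^{(s)}-\hat g)]\\
&\stackrel{(e)}{\le}\sigma\E\tr(\Psi\Pi\Phi\bQ\bJ)+n\sqrt{\sigma(s+\zeta)} .
\end{split}
\end{equation*}
Here (d) is (\ref{corr}). For the first term in (e), fix $(M,W,G)$ and apply Lemma \ref{stein} in $V$. The Jacobian of $\hat g$ in $V$ is $\Phi\bQ\bJ$, which is integrable. For the second term, $Y^{(s)}-\hat g$ is a conditional mean of the noise $Y^{(s)}-g$. Thus $\E\|\Pi(Y^{(s)}-\hat g)\|^2\le n(s+\zeta)$, and the Cauchy-Schwarz inequality applies. Since $\sqrt{(s+\zeta)/\sigma}\le\sqrt2e^{-\ell/4}\le\gamma/2$, we obtain
\begin{equation}\label{follow}
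n\gamma/2\le\E\tr(\Psi\Pi\Phi\bQ\bJ),\qquad0\le s\le t.
\end{equation}

\emph{Step 3: integration.} By (\ref{three}), (\ref{follow}) and the Cauchy-Schwarz inequality, $(n\gamma/2)^2\le nD\,m'(s)$. So $m(s)\ge n\gamma^2s/(4D)$, and
\begin{equation*}
\frac12\int_0^t\rho\,ds\ge\frac{n\gamma^2}{8D}\int_0^t\frac{s\,ds}{(s+\zeta)^2}\ge\frac{n\gamma^2}{8D}\Big(\frac\ell2-1\Big).
\end{equation*}
With $\ell\ge4$ and (\ref{base}), this proves (\ref{leakD}).

If $\|\bJ\|\le L$, the right side of (\ref{follow}) is at most
\begin{equation*}
L\,\E\big[\|\Pi\Phi^{1/2}\|_F\|\Phi^{1/2}\bQ\|_F\big]\le L\sqrt{m\rho}\le L(s+\zeta)\rho .
\end{equation*}
So $\frac12\int_0^t\rho\,ds\ge\frac{n\gamma}{4L}\log(1+t/\zeta)\ge\frac{n\gamma\ell}{8L}$, which proves (\ref{leakL}).
\end{proof}

\begin{theorem}\label{upper}
Consider quiet-band channels with $\sS_0$, $P$ and $\sigma>0$ fixed, and put $\ell=\log(\sigma/(2\eta))$.

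(1) If $D=o(\ell)$ and $L=o(\ell)$ as $\eta\to0$, then $C^{sen}(D)-C^{open}$, $C^{lip}(L)-C^{open}$ and $R^{lin}-C^{open}$ all tend to zero.

(2) For every two-level channel with $\ell\ge4$,
\begin{equation*}
\begin{split}
C^{sen}(D)-C^{open}&\le8D/\ell+3e^{-\ell/4},\\
C^{lip}(\ell/8)-C^{open}&\le3e^{-\ell/4}.
\end{split}
\end{equation*}
The first bound also holds for $R^{lin}$, with $D=P/\sigma$.
\end{theorem}
\begin{proof}
Let $\sS_*=(\lambda-\sS_0)_+$, where $\lambda>0$ is chosen so that $\int\sS_*=P$. Fix $\delta>0$. By Lemma \ref{toep}(2) with $a=1_{A^c}$, we can write
\begin{equation}\label{split}
\sS_*/\lambda=u+\varphi+r,
\end{equation}
where $u$ is a polynomial in $e^{j\theta}$, $\varphi$ is bounded and vanishes outside $A$, and $\int|r|^2\le\delta^2$. Put $\kappa=\max\{1,\|\varphi\|_\infty\}$. None of these depends on $\eta$.

Now fix $\eta$ with $\ell\ge4$, so that $\zeta=2\eta$, and let $n\to\infty$. By Lemma \ref{toep}(1), $\lambda_n\to\lambda+\eta$ and $\|\bK_*-\bT_n(\sS_*)\|_F=o(\sqrt n)$. We treat the three terms of (\ref{split}) in turn.

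Since $\bB$ is strictly lower triangular, $\tr(\bT_n(u)\bB)=0$. By (\ref{corr}), $|\tr(\bT_n(r)\bB)|\le n\delta\sqrt{P/\sigma}$. Finally, the eigenvalues of $\bT_n(\sS_0)$ on the range of $\bI-\Pi$ exceed $\eta$, and $\varphi\sS_0=0$. Hence
\begin{equation*}
\|\bT_n(\varphi)(\bI-\Pi)\|_F\le\eta^{-1}\|\bT_n(\varphi)\bT_n(\sS_0)\|_F=o(\sqrt n),
\end{equation*}
which gives $|\tr(\bT_n(\varphi)\bB)|\le n\kappa\gamma+o(n)$. Lemma \ref{gain} now yields
\begin{equation*}
\frac1nI(M;Y)\le C^{open}+\kappa\gamma-\frac\Lambda n+\delta\sqrt{P/\sigma}+o(1).
\end{equation*}
By (\ref{corr}), the term $o(1)$ is uniform over encoders.

If $\gamma<3e^{-\ell/4}$ we use $\Lambda\ge0$. Otherwise we use (\ref{leakD}) and maximize over $\gamma$. In both cases
\begin{equation*}
\kappa\gamma-\Lambda/n\le8\kappa^2D/\ell+3\kappa e^{-\ell/4}.
\end{equation*}
If $L\le\ell/(8\kappa)$, (\ref{leakL}) gives the same bound without its first term. Fano's inequality turns these into bounds on the capacities. For $R^{lin}$, take $M=S$ and $D=P/\sigma$.

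Part (1) follows by letting $\eta\to0$ and then $\delta\to0$. For a two-level channel, $\sS_*/\lambda$ equals $1$ on $A$ and a constant in $[0,1)$ elsewhere. Thus (\ref{split}) holds with $u$ constant, $r=0$ and $\kappa=1$, which proves (2).
\end{proof}

\section{A Lower Bound on $C^{sen}(D)$ and $C^{lip}(L)$}
We now show that the order $\log(1/\eta)$ in Theorem \ref{upper} is correct. The code passes the linear feedback signal through a staircase with steep ramps. On a flat step, a receiver that tests the correct message can recover the input exactly at little cost. A ramp costs about $\frac12\log(1/\eta)$ nats, so the ramps must be hit rarely.

\begin{theorem}\label{lower}
Consider quiet-band channels with $\sS_0$ and $P$ fixed. For every $\delta>0$ there are $c_0,\sigma_0,\eta_0>0$ such that, whenever $\sigma\le\sigma_0$ and $\eta\le\eta_0$, every rate below $C^{fb}-3\delta$ is achieved by codes whose sensitivity and Lipschitz constant are both at most $c_0\log(1/\eta)$.
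\end{theorem}
\begin{proof}
\emph{Step 1: a filter that does not depend on $\eta$.} Let
\begin{equation*}
F=\sup\Big\{\int\log(\sqrt{\sS_0}+a):\ a\ge0\text{ even},\ \int a^2\le P\Big\},
\end{equation*}
which is finite. For a feasible pair in Lemma \ref{ideal}, put $a^2=\sS_s+|\sB|^2\sS_w$. The output spectrum is at most $(\sqrt{\sS_0}+\sqrt\eta+a)^2$, and $(\sqrt\eta+a)/(1+\sqrt{\eta/P})$ is admissible for $F$. Hence
\begin{equation}\label{Fup}
C^{fb}\le F+\sqrt{\eta/P}-\frac12\int\log\sS_w .
\end{equation}

By scaling and truncation, there is a bounded admissible $a$ whose value exceeds $F-\delta$ and for which $\nu+\int a^2<P$ with some $\nu>0$. Take $\sS_s=\nu+a^21_A$. By Lemma \ref{toep}(2), a strictly causal polynomial $\sB$ makes $\sB\sqrt{\sS_0}$ as close as we wish to $a1_{A^c}$ in $L^2$. By evenness its coefficients $b_k$ can be taken real. Since $x\mapsto\log(\nu+|x|^2)$ is Lipschitz, we can ensure that
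\begin{equation}\label{pair}
\begin{gathered}
\int(\sS_s+|\sB|^2\sS_0)<P,\\
\frac12\int\log(\sS_s+|1+\sB|^2\sS_0)>F-\delta .
\end{gathered}
\end{equation}
Put $\beta=\sum_k|b_k|$. Fix $\Delta>0$ such that $\Delta^2$ is less than the slack in the first inequality.

\emph{Step 2: the encoder.} Let $p=\delta/\log(1/\eta)<1$. Let $q$ be the continuous odd function with $q(x+\Delta)=q(x)+\Delta$ that vanishes for $|x|\le(1-p)\Delta/2$ and has slope $1/p$ on the rest of $[-\Delta/2,\Delta/2]$.

On a block of length $n$, take $S\sim N(0,\bT_n(\sS_s))$ and independent dithers $\Theta_i$, uniform on $[0,\Delta]$. The pair $\Xi=(S,\Theta)$ will be one letter of a codeword, so no common randomness is needed. With $\bB=\bT_n(\sB)$, send
\begin{equation*}
X_i=S_i+q(U_i)-\Theta_i,\qquad U_i=(\bB Z)_i+\Theta_i .
\end{equation*}
Given $(S,W,V)$, the $U_i$ are independent and uniform modulo $\Delta$. So each lies on a ramp with probability $p$. Moreover $X=S+\bB Z+E$, where $E_i=q(U_i)-U_i$ has mean zero, $|E_i|\le\Delta/2$, and $E$ is independent of $(S,W,V)$. The power is therefore strictly below $P$ when $\sigma,\eta$ are small and $n$ is large. The Jacobian is $\operatorname{diag}(q'(U_i))\bB$. Hence the encoder is $(\beta/p)$-Lipschitz and has sensitivity at most $\beta^2/p$. We take $c_0=(1+\beta)^2/\delta$.

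\emph{Step 3: the rate.} By (\ref{pair}), Lemma \ref{toep}(1) and $\sS_s\ge\nu$,
\begin{equation}\label{hY}
\begin{split}
h(Y)&\ge h(Y|V,E)=h(S+(\bI+\bB)W)\\
&\ge n\big(\tfrac12\log2\pi e+F-\delta\big)-o(n).
\end{split}
\end{equation}
To bound $h(Y|\Xi)$, write
\begin{equation*}
q(U_i)=\Delta N_i+\sqrt\eta\,O_i+\xi_i ,
\end{equation*}
where $N_i$ is the integer nearest to $U_i/\Delta$, and $O_i$ is the integer nearest to $(q(U_i)-\Delta N_i)/\sqrt\eta$. Then $|\xi_i|\le\sqrt\eta/2$, and $O_i=\xi_i=0$ off the ramps. Put
\begin{equation*}
\tilde W=W+\xi=Y-S+\Theta-\Delta N-\sqrt\eta\,O .
\end{equation*}
The history $\mathcal F_i=(\Xi,Y^{i-1},N^{i-1},O^{i-1})$ determines $\tilde W^{i-1}$. It therefore determines the integer $\hat N_i$ nearest to $((\bB\tilde W)_i+\Theta_i)/\Delta$. We get
\begin{equation*}
\begin{split}
h(Y|\Xi)&\stackrel{(a)}{\le}\sum_i\big[H(N_i,O_i|\mathcal F_i)+h(Y_i|\mathcal F_i,N_i,O_i)\big]\\
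&\stackrel{(b)}{\le}\sum_i\big[H(N_i-\hat N_i)+H(O_i)\big]+h(\tilde W).
\end{split}
\end{equation*}
Step (a) holds because, by the chain rule, its right side is $h(Y|\Xi)+H(N,O|Y,\Xi)$. Step (b) subtracts known quantities and drops conditioning. We bound the three terms.

First, $\Theta_i$ is independent of $(Z,\tilde W^{i-1})$, so
\begin{equation*}
\E|N_i-\hat N_i|=\frac{\E|(\bB(V-\xi))_i|}\Delta\le\mu:=\frac{\beta(\sqrt\sigma+\sqrt\eta)}\Delta .
\end{equation*}
The geometric law maximizes entropy for a given mean, and the sign of a nonzero value costs one bit. Thus
\begin{equation*}
H(N_i-\hat N_i)\le(1+\mu)\log(1+\mu)+\mu\log(2/\mu).
\end{equation*}
Second, $H(O_i)\le H_2(p)+p\log(2+\Delta/\sqrt\eta)$, where $H_2$ is the binary entropy. This bound tends to $\delta/2$ as $\eta\to0$. Third, $\bK_w\ge\eta\bI$ gives $\E\xi^T\bK_w^{-1}\xi\le np/4$. By Minkowski's inequality,
\begin{equation*}
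\begin{split}
h(\tilde W)&\le\tfrac12\log\det(2\pi\bK_w)+\tfrac12\E\tilde W^T\bK_w^{-1}\tilde W\\
&\le h(W)+n\sqrt p .
\end{split}
\end{equation*}
So $h(Y|\Xi)\le h(W)+n\delta$ once $\sigma_0$ and $\eta_0$ are small. With (\ref{hY}),
\begin{equation}\label{ach}
\liminf_{n\to\infty}\frac1nI(\Xi;Y)\ge F-2\delta-\frac12\int\log\sS_w .
\end{equation}
By (\ref{Fup}), this is at least $C^{fb}-3\delta$ if $\eta_0\le P\delta^2$.

\emph{Step 4: the code.} Fix a large $n$. Draw each codeword as $k$ independent copies of $\Xi$, and restart the encoder in each of $k$ consecutive blocks. Let $\imath(\Xi;Y)$ be the one-block information density. The decoder seeks a unique codeword whose sum of $\imath$ over the blocks exceeds $k(I(\Xi;Y)-\epsilon)$.

A Gaussian process with a spectral density is mixing. By the ergodic theorem, the true codeword passes with probability tending to one as $k\to\infty$. Any other codeword is independent of the outputs, and $\E_\Xi e^{\imath(\Xi;y)}\le1$ for each $y$. It therefore passes with probability at most $e^{-k(I(\Xi;Y)-\epsilon)}$. So the mean error probability vanishes at all rates below $(I(\Xi;Y)-\epsilon)/n$.

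The power and sensitivity of the codebook are averages of i.i.d.\ terms whose means lie strictly within the constraints. Both constraints thus hold with probability tending to one, and the Lipschitz bound always holds. Hence a good codebook exists.
\end{proof}

\section{Examples and Discussion}
\subsection{The Largest Improvement over Linear Coding}
Take the two-level channel with $P=1$ and $|A|<1/2$. The water level is $2-|A|+\eta$, and the choice $a=1$ gives $F\ge(1-|A|)\log2$. By (\ref{ach}), for $\eta\le|A|$ the codes of Theorem \ref{lower} achieve every rate below
\begin{equation}\label{half}
C^{open}+\big(\tfrac12-|A|\big)\log2-2\delta .
\end{equation}

\begin{corollary}
For this channel and each sufficiently small $\sigma>0$, there is $c>0$ such that, for all sufficiently small $\eta$ and all $D\ge1$,
\begin{equation*}
c\min\Big\{1,\frac D\ell\Big\}\le C^{sen}(D)-C^{open}\le13\min\Big\{1,\frac D\ell\Big\},
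\end{equation*}
where $\ell=\log(\sigma/(2\eta))$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{upper}(2), the inequality $3e^{-\ell/4}\le5/\ell$ and Lemma \ref{ideal}. For the lower bound, fix $\delta$ so that the gain in (\ref{half}) is positive. Use that code for a fraction $\min\{1,D/(c_0\log(1/\eta))\}$ of the time, and a code without feedback for the rest. For small $\eta$ we have $\log(1/\eta)\le2\ell$.
\end{proof}

\begin{corollary}\label{halfbit}
Over all powers and all stationary Gaussian channels with white feedback noise and forward spectrum bounded above and away from zero,
\begin{equation*}
\sup\,(C^{noisy}-R^{lin})=\tfrac12\log2 .
\end{equation*}
The same holds if $R^{lin}$ is replaced by the capacity over encoders of any fixed degree, sensitivity or Lipschitz constant.
\end{corollary}
\begin{proof}
All these rates lie between $C^{open}$ and $C^{fb}$, so Lemma \ref{ideal} gives the upper bound. Conversely, choose $|A|$ and $\delta$ small in (\ref{half}), fix $\sigma\le\sigma_0$, and let $\eta\to0$. By Theorem \ref{upper} and Remark \ref{poly}, the gains of the restricted classes tend to zero.
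\end{proof}

From simulations with moving average noise, \cite{LE} infers that stronger correlation makes the linear rate less vulnerable to feedback noise. Theorem \ref{upper} shows that this does not extend to general spectra. As $\eta\to0$ the noise becomes perfectly predictable, yet any fixed $\sigma>0$ removes the whole linear gain.

\subsection{The Two Convex Bounds}
Let $\overline R_n$ and $\underline R_n$ be the values of programs (3) and (4) in \cite{LE}, which define its upper and lower bounds. That is,
\begin{equation*}
\overline R_n=\max\frac1{2n}\log\frac{\det(\bK_s+(\bI+\bB)\bK_w(\bI+\bB)^T)}{\det\bK_w}
\end{equation*}
subject to (\ref{power}), and $\underline R_n$ is the same with $\bK_w+\bK_v$ in place of $\bK_w$ in the objective. The first bounds the capacity \cite{LE2}, so by Corollary \ref{halfbit} it can exceed the linear rate by almost half a bit. The second can do so too.

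\begin{theorem}\label{both}
Fix $\varepsilon>0$. Over all $n$, $P$ and $\bK_w>0$, not necessarily Toeplitz, with $\bK_v=\varepsilon\bK_w$,
\begin{equation*}
\sup(\overline R_n-R_n^{lin})=\sup(\underline R_n-R_n^{lin})=\frac12\log\frac{2+\varepsilon}{1+\varepsilon}.
\end{equation*}
\end{theorem}
\begin{proof}
Put $b=1/(1+\varepsilon)$, so that the claimed value is $\frac12\log(1+b)$. The objective of $\underline R_n$ is that of $\overline R_n$ with $b\bK_s$ in place of $\bK_s$. Hence $\underline R_n\le\overline R_n$. As in the refined half-bit bound of \cite{CY},
\begin{equation*}
\begin{split}
&\bK_s+(\bI+\bB)\bK_w(\bI+\bB)^T\\
&\quad\le\bK_s+(1+b)\bK_w+(1+1/b)\bB\bK_w\bB^T\\
&\quad\le(1+b)(\bK_w+\bK_x).
\end{split}
\end{equation*}
Thus $\overline R_n\le C_n^{open}+\frac12\log(1+b)\le R_n^{lin}+\frac12\log(1+b)$.

For the other direction, let $\bN$ be the lower shift matrix, $\bH=a\bI+\bN$, $\bK_w=\bH\bH^T$ and $P=b$. This is first order moving average noise started from rest, and $\det\bK_w=a^{2n}$. Fix $n$ and let $a\to0$.

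The pair $\bB=b\bN\bH^{-1}$, $\bK_s=\operatorname{diag}(b,0,\dots,0)$ satisfies (\ref{power}). For it, $b\bK_s+(\bI+\bB)\bK_w(\bI+\bB)^T$ tends to $\operatorname{diag}(b^2,(1+b)^2,\dots,(1+b)^2)$. So
\begin{equation}\label{Lbig}
\underline R_n\ge\log\frac{1+b}a-\frac1n\log\frac{1+b}b-o(1).
\end{equation}

Now take any feasible pair whose rate in (\ref{lin}) is at least $\log(1/a)$. The matrix $\tilde\bB=\bH^{-1}\bB\bH$ is strictly lower triangular, and $\bK_e=\bH\Omega\bH^T$ with
\begin{equation*}
\begin{split}
\Omega&=(\bI+\tilde\bB)(\bI+\tilde\bB)^T+\varepsilon\tilde\bB\tilde\bB^T\\
&=(1-b)\bI+b^{-1}(\tilde\bB+b\bI)(\tilde\bB+b\bI)^T .
\end{split}
\end{equation*}
The first form gives $\det\Omega\ge1$. The assumption on the rate gives $\det\Omega\le\det\bK_y$, where the output covariance $\bK_y=\bK_s+\bK_e$ has bounded trace. By the second form $\Omega\ge(1-b)\bI$, so $\Omega$, and hence $\tilde\bB$, is bounded uniformly in $a$. Since $\bH^T\bH$ is diagonal up to $O(a)$,
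\begin{equation*}
\tr(\bB\bK_w)=\tr(\tilde\bB\bH^T\bH)=O(a).
\end{equation*}
It follows that $\tr\bK_y\le n(1+b)+O(a)$. The arithmetic-geometric mean inequality now gives
\begin{equation*}
R_n^{lin}\le\log(1/a)+\tfrac12\log(1+b)+O(a),
\end{equation*}
a bound that also covers the pairs of rate below $\log(1/a)$. Subtract it from (\ref{Lbig}), let $a\to0$, and then let $n\to\infty$.
\end{proof}

\begin{remark}
Thus the inequality $\underline R_n\le R_n^{lin}$ of \cite[Theorem 2]{LE} fails, already for $n=3$ when $\varepsilon$ and $a$ are small. The argument there treats $Y+V$ as a degraded version of $Y$. This is not justified, because the input depends on $V$.
\end{remark}

\section{Conclusion}
On quiet-band channels, a nonvanishing gain from noisy feedback requires an encoder whose sensitivity and Lipschitz constant grow at least in proportion to $\log(1/\eta)$. For small feedback noise this order is also sufficient. Nonlinear coding can therefore improve on the linear scheme by any amount short of half a bit, and never by more. We have not determined the best constant in the logarithmic law, nor whether polynomial encoders of degree $O(\log(1/\eta))$ attain it.

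\end{document}
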